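\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\cc}{cc}
\DeclareMathOperator{\rk}{rk}

\title{How much independence do the limits of the Randi\'c index and its variants need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an inhomogeneous Erd\H{o}s--R\'enyi graph with comparable edge probabilities and at least logarithmic mean degree, the general Randi\'c index $\cR_\alpha$ and the general sum-connectivity index $\chi_\alpha$ have known limits. We determine how far the independence of the edges can be weakened. For fixed $k\ge2$, $k$-wise independence forces the limit of $\cR_\alpha$ at all these densities if and only if $-\lfloor k/2\rfloor-1<2\alpha\le k-1$. The same is true of $\chi_\alpha$, with $\alpha$ in place of $2\alpha$. For even $k$ and $\alpha$ above this range, we find the critical exponent of the mean degree, except for $\cR_\alpha$ with $k\ge4$ and $k/2<\alpha<k$. For $\cR_{k/2}$ this exponent is at most $4/(3k^2+4k)$, with equality exactly when Erd\H{o}s's conjecture on graphs of girth greater than $k$ holds in its exponent form. The main construction plants a graph of large girth in a random graph whose edges are exactly $k$-wise independent.
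\end{abstract}

\section{Introduction}

Large networks are often compared through a few numerical summaries, and many of these are sums over the edges of a function of the two end degrees. The best known is the Randi\'c index \cite{R75}. Its relatives include the general Randi\'c index \cite{BE98}, the general sum-connectivity index \cite{ZT10}, the harmonic index and the Zagreb indices. To interpret an observed value, one needs to know what a random graph would give.

Yuan \cite{Y23} obtained the limits of both general indices, for every exponent, in an inhomogeneous Erd\H{o}s--R\'enyi graph. This explained the simulations in \cite{MMRS20}. Later work gives laws of large numbers at constant mean degree \cite{ESS24} and limiting distributions \cite{Y24,FRT25}. All these results take the edges to be mutually independent. The limit in \cite{Y23}, however, involves only the probabilities of single edges. It is therefore natural to ask how much of the independence is needed.

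A standard way to measure this is $k$-wise independence \cite{BGP12}. Alon and Nussboim \cite{AN08} studied degrees, connectivity, colouring and subgraphs of $k$-wise independent random graphs. Their Lemma 3 shows that all degrees concentrate when the mean degree is much larger than $n^{1/\lfloor k/2\rfloor}$, and the limits of the indices follow easily in that range. For sparser graphs, a few nodes may have very unusual degrees. The question then is how many edges can join such nodes to each other.

In this paper, we find the exact range of exponents for which $k$-wise independence suffices at all densities. It contains the Randi\'c and harmonic indices already for $k=2$. Outside this range we construct counterexamples. For even $k$ we also locate the density at which counterexamples cease to exist, apart from one window of exponents for the general Randi\'c index when $k\ge4$. For example, the second Zagreb index under pairwise independence has critical mean degree $n^{1/5+o(1)}$. For general even $k$, the corresponding question is equivalent to finding the Tur\'an exponent of graphs of girth greater than $k$.

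Our main tool is a planting theorem. The closest earlier result that we know is \cite[Lemma 5]{AN08}, which plants a graph on fewer than $\sqrt n$ nodes by making independent attempts on edge-disjoint blocks. We instead insert a random copy of the graph and cancel its effect on the first $k$ cumulants. For graphs of large girth, this needs only a bound on the $k$th moment of the degrees. Large girth has been used before for a different purpose, namely to build $k$-wise independent variables on the edges of a fixed graph \cite{DMVZ20,BLO21}.

Section \ref{main} states the results, and Section \ref{appl} specializes them to some classical indices. Section \ref{proof} contains the proofs.

\medskip
\noindent Notations: The parameters $k,\alpha,\epsilon$ are fixed, and positive constants $c,C$ may depend on them. The symbols $O,o,\asymp,O_P,o_P$ have their usual meaning as $n\to\infty$. A set $B$ of pairs of nodes is viewed as a graph without isolated nodes. Its node set is $V(B)$ and its number of components is $\cc(B)$. For a family $(x_e)$ we write $x^B=\prod_{e\in B}x_e$. Forests have infinite girth.

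\section{The indices under limited independence}\label{main}

Let $f=(f_{ij})$ be symmetric with $0<\epsilon\le f_{ij}\le1$, and let $k\ge2$. Denote by $\cG_k(n,p_n,f)$ the class of random graphs on $[n]$ whose edge indicators satisfy
\[
\PP(A_{ij}=1)=p_{ij}:=p_nf_{ij}
\]
and are such that any $k$ of the $A_{ij}$, $i<j$, are independent. All statements below hold for every choice of $f$, which may vary with $n$. Throughout,
\[
\lambda=np_n,\qquad r=\lfloor k/2\rfloor,\qquad d_i=\sum_{j\ne i}A_{ij},\qquad \mu_i=\E d_i\asymp\lambda .
\]

We treat both indices at once. Let $\cI$ be the sum of $F(d_i,d_j)$ over all edges $\{i,j\}$, where
\[
\begin{array}{lll}
F(x,y)=(xy)^\alpha, & s=2\alpha, & \text{for } \cI=\cR_\alpha,\\[2pt]
F(x,y)=(x+y)^\alpha, & s=\alpha, & \text{for } \cI=\chi_\alpha .
\end{array}
\]
Thus $s$ is the degree of homogeneity of $F$. Put
\[
\cL=\sum_{i<j}p_{ij}F(\mu_i,\mu_j)\asymp n\lambda^{1+s}.
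\]
By \cite[Theorem 2.1]{Y23}, $\cI/\cL\to1$ in probability when the edges are independent and $\lambda\log2\ge\log n$. The error bound there is $\lambda^{-1/2}$ times a power of $\log\lambda$. We say that \emph{$k$-wise independence suffices} if $\cI/\cL\to1$ in probability for every sequence of random graphs from $\cG_k(n,p_n,f)$.

\begin{Theorem}\label{t:suff}
Let $\lambda\to\infty$. If $-(r+1)<s\le k-1$, then uniformly over $\cG_k(n,p_n,f)$,
\[
\E\left|\frac{\cI}{\cL}-1\right|=O\left(\lambda^{-\min\{1,\,r+1+s\}}\right).
\]
If $\lambda^r/n\to\infty$, then $k$-wise independence suffices for every $s$.
\end{Theorem}

The second assertion is essentially the degree bound of \cite{AN08}. The next theorem shows that, when $p_n\le1/4$, the two assertions leave nothing to be gained for negative exponents.

\begin{Theorem}\label{t:neg}
Let $\lambda\to\infty$, $p_n\le1/4$, $\lambda^r=O(n)$ and $s<-r$. There are $c>0$ and random graphs in $\cG_k(n,p_n,f)$ such that, for all large $n$,
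\[
\PP\left(\cI/\cL\ge1+c\lambda^{-(r+1+s)}\right)\ge c .
\]
In particular, under these conditions $k$-wise independence does not suffice if $s\le-(r+1)$.
\end{Theorem}

Positive exponents lead to extremal graph theory. Let $\ex_k(m)$ be the largest number of edges in a graph with $m$ nodes and girth greater than $k$, and let
\[
\rho_k=\limsup_{m\to\infty}\frac{\log\ex_k(m)}{\log m}-1 .
\]
The deletion method and the Moore bound give $1/(k-1)\le\rho_k\le1/r$; see \cite{FS13}. Erd\H{o}s's girth conjecture \cite{E64} predicts that $\ex_{2r}(m)\asymp m^{1+1/r}$. We call its consequence $\rho_{2r}=1/r$ the \emph{exponent form} of the conjecture. It holds for $r=1,2,3,5$ \cite{B66,FS13}, and to our knowledge it is open for all other $r$.

For $s>k-1$, define
\begin{equation}\label{sigma}
\sigma=\begin{cases}
\max\left\{\dfrac{1+(2\alpha+1)\rho_k}{1+k\rho_k},\ \dfrac{2\alpha}{k}\right\}, & \cI=\cR_\alpha,\\[12pt]
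\dfrac{1+\alpha}{k}, & \cI=\chi_\alpha,
\end{cases}
\qquad
\gamma^*=\frac{\sigma-1}{1+s-k\sigma/2}.
\end{equation}
Since $1<\sigma\le(1+s)/k$, we have $0<\gamma^*<2/k$. The following is our main result.

\begin{Theorem}\label{t:pos}
Let $s>k-1$ and $\lambda=n^\gamma$ with fixed $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\gamma<\gamma^*$, there are $\delta>0$ and random graphs in $\cG_k(n,p_n,f)$ such that $\PP(\cI\ge n^\delta\cL)\ge1/3$ for infinitely many $n$.
\item[(b)] Let $k$ be even. If $\cI=\cR_\alpha$ and $k\ge4$, assume also that $\alpha\notin(k/2,k)$. If $\gamma>\gamma^*$, then $k$-wise independence suffices.
\end{enumerate}
\end{Theorem}

When (b) applies, we call $\gamma^*$ the \emph{critical exponent}. Theorem \ref{t:suff}, together with Theorems \ref{t:neg} and \ref{t:pos}(a) at $\lambda=n^\gamma$ for small $\gamma$, gives the following criterion.

\begin{Corollary}\label{c:range}
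Let $k\ge2$. Then $k$-wise independence suffices for every sequence $p_n$ with $np_n\log2\ge\log n$ if and only if
\[
-\lfloor k/2\rfloor-1<s\le k-1 .
\]
\end{Corollary}

Substituting $k=2r$ and $\alpha=r$ in (\ref{sigma}) gives the link with girth.

\begin{Corollary}\label{c:girth}
The critical exponent of $\cR_r$ under $2r$-wise independence is
\[
\gamma^*=\frac{1}{r(2r+1)+(r+1)/\rho_{2r}}\le\frac1{r(3r+2)} .
\]
Equality holds if and only if the exponent form of the girth conjecture holds for this $r$.
\end{Corollary}

The examples in Theorem \ref{t:pos}(a) come from a general construction. For a graph $\Gamma$, let $\Gamma_{1/2}$ be obtained by keeping each edge independently with probability $1/2$.

\begin{Theorem}\label{t:plant}
There are $c_0>0$ and $n_0$, depending only on $k$ and $\epsilon$, with the following property. Let $n\ge n_0$ and $(\log n)^{2k}\le\lambda\le n/4$. Let $\Gamma$ have at most $n$ nodes and girth greater than $k$, and suppose that
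\begin{equation}\label{budget}
\sum_v\deg_\Gamma(v)^k\le c_0\,n\lambda^{k/2}.
\end{equation}
Then some random graph in $\cG_k(n,p_n,f)$ can be coupled with $\Gamma_{1/2}$ so that it contains a copy of $\Gamma_{1/2}$ with probability at least $1-2/n$.
\end{Theorem}

For even $k$, the order of the bound in (\ref{budget}) is necessary whenever all degrees of $\Gamma$ are at least $8\lambda$. Indeed, with probability tending to one every node keeps a quarter of its degree in $\Gamma_{1/2}$, and Lemma \ref{l:dec} below then forces $\sum_v\deg_\Gamma(v)^k=O(n\lambda^{k/2})$.

\section{Application to classical indices}\label{appl}

Table \ref{tab} lists the least $k\ge2$ allowed by Corollary \ref{c:range} for several indices, and what happens under pairwise independence. In \cite{Y23}, the Randi\'c and harmonic indices are recommended because their limits are free of $p_n$. The table shows that these limits also need very little independence. The modified second Zagreb index is far more fragile, since even $3$-wise independence does not determine its limit.

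\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|l|}
\hline
index & $s$ & least $k$ & under pairwise independence\\
\hline
Randi\'c, $\cR_{-1/2}$ & $-1$ & 2 & relative error $O_P(1/\lambda)$\\
harmonic, $2\chi_{-1}$ & $-1$ & 2 & relative error $O_P(1/\lambda)$\\
first Zagreb, $\chi_1$ & $1$ & 2 & relative error $O_P(1/\lambda)$\\
second Zagreb, $\cR_1$ & $2$ & 3 & critical exponent $1/5$\\
hyper-Zagreb, $\chi_2$ & $2$ & 3 & critical exponent $1/3$\\
modified second Zagreb, $\cR_{-1}$ & $-2$ & 4 & can fail whenever $p_n\le1/4$\\
\hline
\end{tabular}
\caption{Independence needed by some classical indices, for $\lambda\to\infty$.}\label{tab}
\end{table}

For $k=2$, no exponent is excluded from Theorem \ref{t:pos}(b). The critical exponent of $\cR_\alpha$ is $(2\alpha-1)/(4\alpha+1)$ for $1/2<\alpha\le2$ and $(\alpha-1)/(\alpha+1)$ for $\alpha\ge2$.

For $k=2,4,6,10$, the critical exponent of $\cR_{k/2}$ is $1/5$, $1/16$, $1/33$, $1/85$, respectively. For $k=8$ it lies in $[1/61,1/56]$, because $1/5=\rho_{10}\le\rho_8\le1/4$. For odd $k$, and in the window excluded from Theorem \ref{t:pos}(b), we do not determine the critical density. There we prove failure for $\gamma<\gamma^*$ and sufficiency for $\gamma>1/r$.

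\section{Proof of main results}\label{proof}

We first show that only edges at nodes of unusual degree can spoil the limit. This quickly yields Theorems \ref{t:suff} and \ref{t:neg}. We then prove two lemmas on cumulants, deduce the planting theorem, and finish with Theorem \ref{t:pos}.

Let $z_i=d_i/\mu_i-1$ and $t_i=\max\{1,d_i/\mu_i\}$, so that $d_i\le\lambda t_i$. Call node $i$ \emph{exceptional} if $|z_i|>1/2$, and let $\sum^*$ denote a sum over exceptional nodes. Put $W=\sum^*t_i^k$. Let $\cI'\ge0$ be the contribution to $\cI$ of the edges with at least one exceptional end.

\begin{Lemma}\label{l:dec}
Let $\lambda\to\infty$. For every $s$, uniformly over $\cG_k(n,p_n,f)$,
\[
\E W=O(n\lambda^{-r}),\qquad \E|\cI-\cI'-\cL|=O(\cL/\lambda).
\]
\end{Lemma}

\begin{proof}
If $z_i>1/2$, then $t_i^k\le9^r(1+z_i)^{k-2r}z_i^{2r}$. If $z_i<-1/2$, then $t_i^k=1\le4^rz_i^{2r}$. Both bounds are nonnegative polynomials of degree at most $k$ in the edge indicators, so their means may be computed with independent edges. In that case $\E|z_i|^q=O(\lambda^{-q/2})$ for fixed $q\ge2$, by Rosenthal's inequality. This proves the first claim.

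If neither $i$ nor $j$ is exceptional, Taylor's formula gives
\[
F(d_i,d_j)=\ell_{ij}+O\big(\lambda^s(z_i^2+z_j^2)\big),\qquad
\ell_{ij}=F(\mu_i,\mu_j)+b_{ij}z_i+b_{ji}z_j,
\]
with deterministic $b_{ij}=O(\lambda^s)$. Over all edges of this kind, the remainders add up to $O(\lambda^{1+s}\sum_iz_i^2)$. On the other edges, use $|\ell_{ij}|\le C\lambda^s(t_i+t_j)$. The sum of $|\ell_{ij}|$ over these edges is at most $C\lambda^{1+s}\sum^*t_i^2\le C\lambda^{1+s}W$. Both errors have mean $O(n\lambda^s)$. It remains to bound
\[
\sum_{i<j}A_{ij}\ell_{ij}-\cL
=\sum_{i<j}(A_{ij}-p_{ij})F(\mu_i,\mu_j)+\sum_iz_i\sum_{j\ne i}p_{ij}b_{ij}
+\sum_iz_i\sum_{j\ne i}(A_{ij}-p_{ij})b_{ij}.
\]
The first two sums are linear in the uncorrelated variables $A_{ij}-p_{ij}$, with coefficients $O(\lambda^s)$. Their $L^2$ norms are therefore $O(\lambda^s\sqrt{n\lambda})=O(n\lambda^s)$. By the Cauchy--Schwarz inequality, the last sum has $L^1$ norm $O(n\lambda^{-1/2}\lambda^{s+1/2})$. Since $n\lambda^s\asymp\cL/\lambda$, the lemma follows.
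\end{proof}

\noindent{\bf Proof of Theorem \ref{t:suff}:}
For both indices and all $s$, we have $F(x,y)\le C(x^s+y^s)$. A node that is not exceptional has $d_j^s=O(\lambda^s)$. Hence
\begin{equation}\label{bad}
\cI'\le C\sum\nolimits^*_{d_i\ge1}\big(d_i^{1+s}+\lambda^sd_i\big).
\end{equation}
If $s\le-1$, then $d_i^{1+s}\le1$. If $-1<s\le k-1$, then $d_i^{1+s}\le\lambda^{1+s}t_i^k$. In either case $\cI'\le C(1+\lambda^{1+s})W$, so
\[
\E\cI'/\cL=O\big(\lambda^{-(r+1+s)}+\lambda^{-r}\big).
\]
Lemma \ref{l:dec} now gives the first assertion. If $\lambda^r/n\to\infty$, then $\PP(\cI'\ne0)\le\PP(W\ge1)\to0$, which gives the second. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{t:neg}:}
We create many components that consist of a single edge. By \cite{ABI86}, there are $N$ fair $k$-wise independent bits on a uniform probability space with $O(N^r)$ points. After adding a fixed vector modulo $2$, they all vanish with probability at least $cN^{-r}$.

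Let $H$ have independent edges with probabilities $4p_{ij}$. By the inequalities of Chebyshev and Markov, only $o_P(n)$ nodes have degree above $8\lambda$ in $H$. The probability that $H$ has an independent set of size at least $n/2$ is at most $2^n\exp(-cn\lambda)=o(1)$. By a fixed rule, choose a maximal matching among the nodes of degree at most $8\lambda$. With probability tending to one, it has at least $n/5$ edges.

Given $H$, attach a fair bit to each end of each edge, and keep an edge if both of its bits equal $1$. For a matching edge $\{i,j\}$, form a block from the bits at $i$ and at $j$ that belong to edges other than $\{i,j\}$. A block has at most $16\lambda$ bits, and we give it the distribution described above. The blocks and all remaining bits are mutually independent.

No edge has both its bits in one block. Thus any $k$ edges involve at most $k$ bits of each block, and they are kept independently with probability $1/4$. The resulting graph lies in $\cG_k(n,p_n,f)$.

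A matching edge becomes a component if it is kept and its block vanishes. Given $H$, these events are independent and have probability at least $c\lambda^{-r}$. Since $n\lambda^{-r}$ is bounded away from zero, the Paley--Zygmund inequality shows that at least $c'n\lambda^{-r}$ of them occur with probability bounded away from zero. Each adds $F(1,1)$ to $\cI'$. On this event $\cI'/\cL\ge c''\lambda^{-(r+1+s)}$. As $r+1+s<1$, this dominates the error $O_P(1/\lambda)$ in Lemma \ref{l:dec}. \qed

\medskip
We turn to the planting theorem. For random variables $(X_e)$, write $\kappa_X(B)$ for the joint cumulant of $(X_e)_{e\in B}$. With $\pi$ ranging over the partitions of $B$,
\begin{equation}\label{cum}
\kappa_X(B)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}\E X^S,
\qquad
\E X^B=\sum_\pi\prod_{S\in\pi}\kappa_X(S).
\end{equation}
Joint cumulants are multilinear, and they vanish when the variables split into two independent groups. The latter fact is algebraic. The first sum in (\ref{cum}) also vanishes if $\E X^S$ is replaced by any set function with $\phi(\emptyset)=1$ and $\phi(S)=\phi(S\cap B')\phi(S\setminus B')$, where $\emptyset\ne B'\subsetneq B$ is fixed.

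The first lemma builds essentially bounded variables with prescribed cumulants. It uses a polynomial perturbation of independent variables, in the spirit of the Cornish--Fisher expansion. Let $E$ be a finite set and $\Delta\ge\exp(2k)$. For a real array $u$ indexed by the sets $B\subseteq E$ with $2\le|B|\le k$, define
\[
\|u\|=\max_{2\le j\le k}\ \max_{\emptyset\ne S\subseteq E}\ \Delta^{|S|-j/2}\sum_{B\supseteq S,\ |B|=j}|u(B)|.
\]

\begin{Lemma}\label{l:real}
There is $c_k>0$, depending only on $k$, such that the following holds. If $\|u\|\le c_k$, there are centred random variables $(Y_e)_{e\in E}$ with $\kappa_Y(B)=u(B)$ for $2\le|B|\le k$ and
\[
|Y_e|\le k\Delta^{k/2},\qquad \PP(|Y_e|>2)\le\exp(-\Delta^{1/k}).
\]
\end{Lemma}

\begin{proof}
Let $(x_e)$ be independent uniform signs. For an array $v$ with $\|v\|\le1$, put
\[
Y_e=x_e+m_e,\qquad m_e=\sum_{B\ni e}\frac{v(B)}{|B|}\,x^{B\setminus\{e\}} .
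\]
These variables are centred. Expand $\kappa_Y(B)$ by multilinearity. The term with no $m_e$ is zero. Each of the $|B|$ terms with exactly one $m_e$ equals $\E[m_ex^{B\setminus\{e\}}]=v(B)/|B|$. So $\kappa_Y=v+N(v)$, where the polynomial map $N$ collects the other terms. We claim that
\begin{equation}\label{quad}
\|N(v)\|\le C\|v\|^2
\end{equation}
with $C$ depending only on $k$.

A term of $N(v)(B)$ is specified by distinct $e_1,\dots,e_h\in B$ with $h\ge2$ and sets $B_i\ni e_i$. It equals $\prod_iv(B_i)/|B_i|$ times the joint cumulant of the monomials
\[
x^{B_i\setminus\{e_i\}}\quad(1\le i\le h),\qquad x_e\quad(e\in B\setminus\{e_1,\dots,e_h\}).
\]
This cumulant is $O(1)$. Suppose that it is nonzero, and let $U=\bigcup_iB_i$. By changing the sign of one variable, we see that every index occurs in an even number of the monomials. Hence $B\subseteq U$, and each element of $U\setminus B$ lies in at least two of the $B_i$. It follows that
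\begin{equation}\label{count}
2|U|\le|B|+\sum_i|B_i| .
\end{equation}
Moreover, the intersection graph of $B_1,\dots,B_h$ is connected, since otherwise the monomials would split into two independent groups.

Fix $j$ and $S\ne\emptyset$, and consider the nonzero terms with $B\supseteq S$ and $|B|=j$. A list $B_1,\dots,B_h$ arises from $O(1)$ terms, because $B\subseteq U$. By connectivity, we may order the list so that all the sets
\[
S_i=B_i\cap(S\cup B_1\cup\dots\cup B_{i-1})
\]
are nonempty. Fix $h$ and the sizes $j_i=|B_i|$ and $a_i=|S_i|$, for which there are $O(1)$ choices. Given $B_1,\dots,B_{i-1}$, there are $O(1)$ choices of $S_i$. For each of them, the sum of $|v(B_i)|$ is at most $\|v\|\Delta^{j_i/2-a_i}$. Since $\sum_i(j_i-a_i)=|U|-|S|$, inequality (\ref{count}) gives
\[
\sum_i(j_i/2-a_i)=|U|-|S|-\frac12\sum_ij_i\le j/2-|S| .
\]
The absolute values of these terms therefore add up to $O(\|v\|^h\Delta^{j/2-|S|})$. This proves (\ref{quad}).

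If $c_k$ is small, (\ref{quad}) shows that $v\mapsto u-N(v)$ maps the ball $\|v\|\le2c_k$ into itself. By Brouwer's theorem it has a fixed point $v$, and for this $v$ we have $\kappa_Y=u$.

Finally, $\|v\|\le1$ gives $|v(B)|\le\Delta^{-|B|/2}$ and $\sum_{B\ni e,|B|=j}|v(B)|\le\Delta^{j/2-1}$. This yields the bound on $|Y_e|$, and also
\[
\E m_e^2\le\sum_{j=2}^kj^{-2}\Delta^{-j/2}\Delta^{j/2-1}\le1/\Delta .
\]
Bonami's inequality \cite[Theorem 9.21]{O14} states that a polynomial $P$ of degree at most $l$ in independent uniform signs satisfies $\|P\|_{L^q}\le(q-1)^{l/2}\|P\|_{L^2}$ for $q\ge2$. With $l=k-1$ and $q=\Delta^{1/k}$, it gives $\|m_e\|_{L^q}\le\Delta^{-1/(2k)}\le\exp(-1)$. Hence $\PP(|m_e|>1)\le\exp(-q)$.
\end{proof}

The second lemma bounds the cumulants that must be cancelled. Bounds that gain a factor $1/n$ for each additional component are known for random permutations \cite{F18}. We need a version that uses the girth, and we prove it by a Mayer-type expansion.

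\begin{Lemma}\label{l:copy}
Let $\Gamma$ be a graph on $[n]$ with girth greater than $k$ and $\sum_v\deg_\Gamma(v)^k\le n\xi^k$, where $\xi\ge1$. Let $(X_e)$ be the edge indicators of a uniformly random relabelling of $\Gamma$. If $n$ is large in terms of $k$, then for $1\le|B|\le k$,
\[
|\kappa_X(B)|\le C(\xi/n)^{|B|}\,n^{1-\cc(B)},
\]
where $C$ depends only on $k$.
\end{Lemma}

\begin{proof}
Fix $B$. Introduce a variable $y_{ab}$ for each pair of nodes of $B$, and work with polynomials modulo the relations $y_{ab}^2=y_{ab}$. For a set $Q$ of such pairs, let $\rk Q=\cc(B)-\cc(B\cup Q)$. This function is subadditive. So, for a large constant $K=K(k)$ and $n\ge K$, the norm
\[
\Big\|\sum_Q\phi_Qy^Q\Big\|_*=\sum_Q(n/K)^{\rk Q}|\phi_Q|
\]
is submultiplicative.

For $S\subseteq B$ and a map $\psi:V(S)\to[n]$, let $w_\psi$ be the product of $1-y_{ab}$ over all pairs with $\psi(a)=\psi(b)$. Define
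\[
J_S=n^{-|V(S)|}\sum_\psi w_\psi,\qquad
P_S=n^{-\cc(S)}\sum_{\psi\in\mathrm{Hom}(S,\Gamma)}w_\psi\quad\text{if $S$ is a forest}.
\]
Put $P_S=0$ if $S$ contains a cycle, and $P_\emptyset=J_\emptyset=1$.

The constant term of $J_S$ is $1$. For $Q\ne\emptyset$, the coefficient of $y^Q$ is $0$ or $\pm n^{-h}$, where $h\ge\max\{1,\rk Q\}$ is the number of edges in a spanning forest of $Q$. Thus $\|J_S-1\|_*\le1/2$ if $K$ is large. So $J_S$ is invertible and $\|J_S^{-1}\|_*\le2$.

Next, Sidorenko's inequality \cite{S94} states that a tree with $h$ edges has at most $\sum_v\deg_\Gamma(v)^h$ homomorphisms to $\Gamma$. For $h\le k$ this is at most $n\xi^h$. Let $Q$ consist of pairs in $V(S)$. Identifying these pairs in $S$ gives a graph with $\cc(S\cup Q)$ components and at most $|S|$ edges. Applying Sidorenko's inequality to a spanning tree of each component, we find that the coefficient of $y^Q$ in $P_S$ has absolute value at most
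\[
\xi^{|S|}n^{\cc(S\cup Q)-\cc(S)}\le\xi^{|S|}n^{-\rk Q}.
\]
For the last step, add the pairs of $Q$ one at a time to both $S$ and $B$. A pair that merges two components of the larger graph also merges two components of the smaller one. Hence $\|P_S\|_*\le C\xi^{|S|}$, and the polynomial
\[
\Phi=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}P_SJ_S^{-1}
\]
satisfies $\|\Phi\|_*\le C\xi^{|B|}$.

When all variables equal $1$, the weight $w_\psi$ is the indicator that $\psi$ is injective. Then $P_S/J_S=n^{|S|}\E X^S$. For a forest this uses $|V(S)|-\cc(S)=|S|$, and otherwise both sides vanish by the girth assumption. Therefore $\Phi(1,\dots,1)=n^{|B|}\kappa_X(B)$.

Now let $y$ be the indicator vector of a set $Q$ for which $B\cup Q$ is disconnected. Let $B'$ be the part of $B$ in one component of $B\cup Q$. At this $y$, both $P_S$ and $J_S$ factor over $S\cap B'$ and $S\setminus B'$, so $\Phi(y)=0$. The same applies to every subset of $Q$. By M\"obius inversion, the coefficient of $y^Q$ in $\Phi$ is zero. Thus every monomial of $\Phi$ has $\rk Q=\cc(B)-1$, and
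\[
n^{|B|}|\kappa_X(B)|\le(K/n)^{\cc(B)-1}\|\Phi\|_* .\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{t:plant}:}
Call a quantity \emph{negligible} if it is $O(n^{-L})$ for every fixed $L$, uniformly in all other choices. Add isolated nodes so that $\Gamma$ has $n$ nodes, and take $X$ as in Lemma \ref{l:copy} with $\xi=c_0^{1/k}\sqrt\lambda$. For large $n$ we have $\xi\ge1$ and $\E X_e\le\xi/(n-1)=o(p_n)$. For pairs $e$ and sets of pairs $B$ with $2\le|B|\le k$, put
\[
a_e=\frac{p_e-\E X_e/2}{4p_n}\in\Big[\frac\epsilon8,\frac14\Big],\qquad
b=\frac{\epsilon}{16},\qquad
u(B)=-\frac{\kappa_X(B)}{(8bp_n)^{|B|}} .
\]

(I) \emph{Cancelling the cumulants.}
Independently of $X$, let $H$ be an Erd\H{o}s--R\'enyi graph with edge probability $4p_n$ and edge indicators $H_e$. Call $H$ good if its maximum degree is at most $\Delta=8\lambda$. By Chernoff's bound, $H$ is good outside an event of negligible probability. For good $H$, $\emptyset\ne S\subseteq H$ and $j\le k$,
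\[
\sum_{S\subseteq B\subseteq H,\ |B|=j}n^{1-\cc(B)}\le C\Delta^{j-|S|}.
\]
To see this, build $B$ from $S$ one edge at a time. We can arrange that each new edge either touches an earlier edge, with at most $2k\Delta$ choices, or is the first edge of a component of $B$, with at most $n\Delta$ choices. The second case occurs at most $\cc(B)-1$ times.

By Lemma \ref{l:copy}, the restriction of $u$ to the subsets of $H$ therefore satisfies
\[
\|u\|\le C\max_{2\le j\le k}\big(\xi\sqrt\Delta/\lambda\big)^j=C\max_{2\le j\le k}\big(\sqrt8\,c_0^{1/k}\big)^j\le c_k,
\]
provided that $c_0$ is small. Given a good $H$, draw $(Y_e)_{e\in H}$ from Lemma \ref{l:real}, independently of $X$. In all other cases put $Y_e=0$. Define
\[
Z_e=H_e(a_e+bY_e),\qquad \Pi_e=X_e/2+Z_e .
\]

Let $1\le|S|\le k$. Write $\omega(\{e\})=a_e$, and $\omega(B)=b^{|B|}u(B)$ for $|B|\ge2$. For every good $H\supseteq S$, formula (\ref{cum}) gives $\E[Z^S\mid H]=\sum_\pi\prod_{B\in\pi}\omega(B)$, where $\pi$ ranges over the partitions of $S$. This does not depend on $H$. All variables are bounded by a fixed power of $n$, so up to a negligible error,
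\[
\E Z^S=\sum_\pi\prod_{B\in\pi}(4p_n)^{|B|}\omega(B).
\]
Since $X$ and $Z$ are independent, it follows, again up to a negligible error, that
\begin{equation}\label{mom}
\E\,\Pi^S=\sum_\pi\prod_{B\in\pi}\Big[2^{-|B|}\kappa_X(B)+(4p_n)^{|B|}\omega(B)\Big]=\prod_{e\in S}p_e .
\end{equation}
Here the bracket equals $p_e$ for $B=\{e\}$ and vanishes for $|B|\ge2$.

(II) \emph{Sampling a graph.}
Let $U_e$ be further independent uniform variables on $(0,1)$, and let $A_e$ be the indicator of $U_e\le\Pi_e$. We have $\Delta^{1/k}\ge(\log n)^2$. So, outside an event of negligible probability, all $|Y_e|\le2$, and hence $X_e/2\le\Pi_e\le1$ for all $e$. In that case the graph $A$ contains $\{e:U_e\le X_e/2\}$, which is a copy of $\Gamma_{1/2}$. Also $\E A^S-\E\,\Pi^S$ is negligible. By (\ref{mom}), so is
\[
\eta_S=\E\prod_{e\in S}(A_e-p_e),\qquad 1\le|S|\le k .
\]

(III) \emph{Making the independence exact.}
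We remove these errors by mixing, following the idea of \cite{AGM03}. With respect to the law of independent edges with probabilities $p_e$, consider the density
\[
1-(n-1)\sum_{1\le|S|\le k}\eta_S\prod_{e\in S}\frac{A_e-p_e}{p_e(1-p_e)} .
\]
It has mean one. It is positive for large $n$, because $1/n\le p_e\le1/4$ and the $\eta_S$ are negligible. Under this density, $\prod_{e\in S}(A_e-p_e)$ has mean $-(n-1)\eta_S$. Use this law with probability $1/n$, and the graph from (II) otherwise. Then all these centred products have mean zero, so the mixture lies in $\cG_k(n,p_n,f)$. It contains the copy of $\Gamma_{1/2}$ with probability at least $1-2/n$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{t:pos}:}
By (\ref{sigma}),
\begin{equation}\label{theta}
\frac{(n\lambda^{k/2})^\sigma}{\cL}\asymp n^\theta,\qquad
\theta=(1+s-k\sigma/2)(\gamma^*-\gamma),
\end{equation}
and $\theta$ has the sign of $\gamma^*-\gamma$.

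\medskip
(a) Let $M=c_0n\lambda^{k/2}$. Since $\alpha>0$, the index of a graph is at least the index of any subgraph. By (\ref{theta}), it is enough to find, for infinitely many $n$, a graph $\Gamma$ allowed by Theorem \ref{t:plant} such that $\cI(\Gamma_{1/2})\ge M^{\sigma-o(1)}$ with probability at least $1/2-o(1)$.

First let $D=\lfloor(M/4)^{1/k}\rfloor$, which is $o(n)$. For $\chi_\alpha$, take a star with $D$ leaves. Then $\chi_\alpha(\Gamma_{1/2})\ge cD^{1+\alpha}\asymp M^\sigma$ with probability tending to one. For $\cR_\alpha$ with $\sigma=2\alpha/k$, take the tree with two adjacent nodes of degree $D$ and all other nodes leaves. With probability $1/2-o(1)$, the central edge survives and contributes at least $cD^{2\alpha}\asymp M^\sigma$. Both trees satisfy (\ref{budget}).

In the remaining case, $\sigma$ is the first term of the maximum in (\ref{sigma}). Let $m\to\infty$ along a sequence for which
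\[
D:=\lfloor\ex_k(m)/m\rfloor=m^{\rho_k+o(1)}.
\]
An extremal graph on $m$ nodes has a nonempty subgraph with minimum degree at least $D$ and at most $2mD$ edges. Split its nodes, sharing out their edges, so that all degrees lie in $[D,2D]$. This does not decrease the girth, since a cycle of the new graph comes from a closed trail of the same length. Take disjoint copies to obtain a graph $\Gamma$ with between $mD$ and $2mD$ edges. It has at most $4m$ nodes.

Let $n$ be the least integer with $4m(2D)^k\le c_0n^{1+k\gamma/2}=M$. Then (\ref{budget}) holds and $M\asymp mD^k=m^{1+k\rho_k+o(1)}$. Since $M=O(n^2)$ and $1+k\rho_k>2$, we have $m=o(n)$. So Theorem \ref{t:plant} applies. By Chernoff's bound, with probability tending to one every node keeps at least a quarter of its edges. Then
\[
\cR_\alpha(\Gamma_{1/2})\ge cmD^{1+2\alpha}=m^{1+(2\alpha+1)\rho_k+o(1)}=M^{\sigma+o(1)} .
\]

\medskip
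(b) Now $k=2r$ and $\theta<0$. Put $M=n\lambda^{k/2}\log n$. By Lemma \ref{l:dec}, it is enough to show that $\cI'=o_P(\cL)$, and we may work on the event
\[
\sum\nolimits^*d_i^k\le\lambda^kW\le M .
\]
By (\ref{theta}), $M^\sigma=n^{\theta+o(1)}\cL$. For $\chi_\alpha$, inequality (\ref{bad}) gives $\cI'\le C\lambda^{1+s}W^{(1+s)/k}\le CM^\sigma$, as required. From now on let $\cI=\cR_\alpha$.

The edges with exactly one exceptional end contribute at most $C\lambda^{1+2\alpha}\sum^*t_i^{1+\alpha}$. We have $\sum^*t_i^2\le W$ and $\sum^*t_i^{2\alpha}\le W+W^{2\alpha/k}$. By the Cauchy--Schwarz inequality, this contribution divided by $\cL$ is at most
\[
C\,\frac{W+W^{1/2+\alpha/k}}{n}
\le C\frac Wn+C\Big(\frac{\lambda W}{n}\Big)^{1/2}\Big(\frac{M^{2\alpha/k}}{\cL}\Big)^{1/2}=o_P(1).
\]

It remains to treat edges with two exceptional ends. If $\alpha\ge k$, they contribute at most $(\sum^*d_i^\alpha)^2\le M^{2\alpha/k}=o(\cL)$. So we may assume that either $\alpha\le k/2$, or $k=2$ and $\alpha<2$.

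Let $E_0$ be the set of these edges that lie on a cycle of length at most $k$. It is empty if $k=2$. Otherwise, $k$-wise independence gives $\E|E_0|\le\sum_{l=3}^k\lambda^l$, and we have $2\alpha\le k$. By the Cauchy--Schwarz inequality, $E_0$ contributes at most
\[
|E_0|^{1/2}\sum\nolimits^*d_i^{2\alpha}\le|E_0|^{1/2}\lambda^{2\alpha}W=O_P(n\lambda^{2\alpha})=o_P(\cL).
\]

The other edges between exceptional nodes form a graph $G'$ of girth greater than $k$. Fix $\rho>\rho_k$, so that $\ex_k(m)\le Cm^{1+\rho}$ for all $m$. For a power of two $a$, let $V_a$ be the set of exceptional nodes with $a\le d_i<2a$. Then $|V_a|\le m_a:=M/a^k$. Let $a\ge b$ with $V_a,V_b$ nonempty, so that $1\le m_a\le m_b$. The number $e_{ab}$ of edges of $G'$ with one end in $V_a$ and the other in $V_b$ satisfies
\begin{equation}\label{two}
e_{ab}\le2am_a,\qquad e_{ab}\le Cm_bm_a^\rho .
\end{equation}
The first bound counts degrees in $V_a$. For the second, cut $V_b$ into at most $2m_b/m_a$ parts of size at most $2m_a$. Each part together with $V_a$ spans at most $Cm_a^{1+\rho}$ edges of $G'$.

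Let $w=(2\alpha+1-k)/(1+k\rho)>0$. We check that $w\le\alpha/k<1$. If $\alpha\le k/2$, this follows from $k(2\alpha+1-k)\le2\alpha$ and $1+k\rho>2$. If $k=2$ and $\alpha<2$, then $\rho>1$ and $w\le(2\alpha-1)/3\le\alpha/2$. Take the geometric mean of the bounds in (\ref{two}) with weights $1-w$ and $w$. This gives
\[
e_{ab}(ab)^\alpha\le CM^{1+w\rho}(b/a)^{\alpha-kw}\le CM^{1+w\rho}.
\]
There are $O(\log^2n)$ pairs $(a,b)$, so $G'$ contributes $O(M^{1+w\rho}\log^2n)$. As $\rho$ decreases to $\rho_k$, the exponent
\[
1+w\rho=\frac{1+(2\alpha+1)\rho}{1+k\rho}
\]
tends to a number that is at most $\sigma$. Since $\theta<0$, the contribution of $G'$ is $o(\cL)$ once $\rho$ is close enough to $\rho_k$. Hence $\cI'=o_P(\cL)$. \qed

\end{document}
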